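# Cleaning by the Shapley Value of Inconsistency Measures for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason for computing the Shapley value of an inconsistency measure is to decide which tuples to handle first. We ask what this advice is worth. If we keep deleting the most responsible tuple until the database is consistent, how many more tuples do we lose than a cardinality repair does? We study this ratio for a single relation with functional dependencies (FDs) and five standard measures. Suppose that the values are recomputed after every deletion. For the repair cost, the ratio is at most 8/3. For the drastic measure and the number of violations, its worst case over sets of $r$ FDs is $(1+o(1))\,r\ln r$, regardless of the size of the data. For the number of problematic tuples and the number of repairs, we prove two different dichotomies between the FD sets with bounded and unbounded ratio. When the values are computed only once, we classify all FD sets for the first four measures and give a partial classification for the fifth.

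*Key words and phrases:* Shapley value, inconsistency measures, database repairs, greedy algorithms.

## 1. Introduction

An inconsistency measure says how badly a database violates its constraints, and the Shapley value [Sha53] divides this amount among the tuples. The combination originates in knowledge representation [HK10]. Livshits and Kimelfeld [LK22] studied its computational complexity for FDs and five measures: the drastic measure $\mathcal I_{\mathsf d}$, the number of violations $\mathcal I_{\mathsf{MI}}$, the number of problematic tuples $\mathcal I_{\mathsf P}$, the repair cost $\mathcal I_{\mathsf R}$, and the number of repairs $\mathcal I_{\mathsf{MC}}$. There and in [LKT+21], the values are motivated as a way of prioritizing tuples for correction. Different measures, however, recommend different tuples.

**Example 1.1.** Take the schema (zip, city, phone, name) with the FDs zip → city and phone → name. The database consists of $f=(0,x,0,a)$ and, for $i=1,2,3$, the tuples $g_i=(0,y,i,a)$ and $h_i=(i,y,i,b)$. The violations are the pairs $\{f,g_i\}$ and $\{g_i,h_i\}$. Under $\mathcal I_{\mathsf{MI}}$, the Shapley values of $f,g_i,h_i$ are $\frac32,1,\frac12$, and following this order costs four deletions. Under $\mathcal I_{\mathsf R}$ they are $\frac{57}{140},\frac{85}{140},\frac{36}{140}$, and we delete only the three tuples $g_i$, which is optimal. ◇

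Inconsistency measures and blame scores have been used to guide stepwise resolution [GH11], to rank repairs [YVCB18], and to define consolidation operators [RT21]. We know of no analysis of how much data Shapley-guided deletion loses under FDs. The closest results concern vertex cover, since $\mathcal I_{\mathsf{MI}}$ ranks tuples by their degree in the conflict graph. On general graphs, deletion by degree has an unbounded ratio, whether or not degrees are updated [Joh74, AI07]. Dedicated repair algorithms achieve ratio 2 or better [BE81, LKR20, MCL+20], and we do not compete with them. Our subject is the guarantee carried by the responsibility scores themselves.

We consider *adaptive* cleaning, which recomputes the values after each deletion, and *static* cleaning, which does not. Table 1 lists the results.

| | weak lhs chain | closure chain, no weak lhs chain | other |
|---|---|---|---|
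| $\mathcal I_{\mathsf R}$ | $8/3$ ; $8/3$ | $8/3$ ; $8/3$ | $8/3$ ; $8/3$ |
| $\mathcal I_{\mathsf{MI}},\ \mathcal I_{\mathsf d}$ | $2r+1$ ; $2r+1$ | $O(r\log r)$ ; $\infty$ | $O(r\log r)$ ; $\infty$ |
| $\mathcal I_{\mathsf P}$ | $2r+1$ ; $2r+1$ | $\infty$ ; $\infty$ | $\infty$ ; $\infty$ |
| $\mathcal I_{\mathsf{MC}}$ | $O(r^4)$ ; **?** | $O(r^4)$ ; $\infty$ | $\infty$ ; $\infty$ |

*Table 1. The (adaptive ; static) ratio for a set of $r$ FDs. Finite entries are upper bounds, and $\infty$ holds for every FD set in the column. The entry **?** is infinite for some FD sets and is not fully classified.*

The columns are given by two conditions that relax the lhs chains of [LK22] and can be tested in polynomial time. Among the five measures, only $\mathcal I_{\mathsf R}$ has a guarantee that is independent of the FDs. The table also shows that the quality of the advice does not follow the complexity of computing it. The tractable measure $\mathcal I_{\mathsf P}$ fails adaptively on strictly more FD sets than $\mathcal I_{\mathsf{MC}}$ does. The drastic measure, which does not change until the last deletion, gives adaptive cleaning a bounded ratio for every FD set.

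Section 2 fixes notation, and Section 3 defines the problem and develops common tools. Sections 4–7 treat the measures, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Database concepts

A database is a finite set of *facts* (tuples) over a set $U$ of attributes. Given a set $\Delta$ of FDs, $X^+$ is the closure of $X\subseteq U$, and $X$ is *closed* if $X^+=X$. Two facts *conflict* if they jointly violate $\Delta$. This happens exactly when the set of attributes on which they agree is not closed.

Within a database $E$, we write $N(f)$ for the set of facts that conflict with $f$ (its *neighbors*), $\deg f=|N(f)|$, and $N[f]=N(f)\cup\{f\}$. A fact is *problematic* if it has a neighbor. We abbreviate $S\cup\{f\}$ and $S\setminus\{f\}$ as $S+f$ and $S-f$.

A *repair* is a maximal consistent subset, and a *cardinality repair* is a largest one. We denote by $\mathrm{mc}(E)$ the number of repairs, and by $\tau(E)$ the number of facts outside a cardinality repair.

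Every FD set is equivalent to a unique *canonical cover* [GD86, Day92]. This is a set of FDs $X\to X^+$, whose left-hand sides we call *premises*, such that no premise is closed and $X\subsetneq Y$ implies $X^+\subseteq Y$ for all premises $X,Y$. It is computable in polynomial time, and no equivalent set has fewer FDs. Throughout, $r$ is an upper bound on its size, such as $|\Delta|$. A premise $X$ is a *key* if $X^+=U$.

### 2.2. Measures and Shapley value

We use the following measures.

- $\mathcal I_{\mathsf d}(E)$ is 1 if $E$ is inconsistent, and 0 otherwise.
- $\mathcal I_{\mathsf{MI}}(E)$ counts the conflicting pairs.
- $\mathcal I_{\mathsf P}(E)$ counts the problematic facts.
- $\mathcal I_{\mathsf R}(E)=\tau(E)$.
- $\mathcal I_{\mathsf{MC}}(E)=\mathrm{mc}(E)-1$. (Subtracting 1 affects no Shapley value.)

Let $E_p$ contain each fact of $E$ independently with probability $p$. For a measure $\mathcal I$, the Shapley value of $f\in E$ and its integral form [Owe72] are
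$$\varphi_E(f)=\sum_{S\subseteq E-f}\frac{|S|!\,(|E|-|S|-1)!}{|E|!}\big(\mathcal I(S+f)-\mathcal I(S)\big)=\int_0^1\mathbb E\big[\mathcal I(E_p+f)-\mathcal I(E_p-f)\big]\,dp.\tag{1}$$
For our measures the values are nonnegative, vanish on nonproblematic facts, and sum to $\mathcal I(E)$. By (1), the potential of Hart and Mas-Colell [HM89], $\Psi(E)=\int_0^1\mathbb E[\mathcal I(E_p)]\,dp/p$, satisfies
$$\Psi(E)-\Psi(E-f)=\varphi_E(f).\tag{2}$$

## 3. Cleaning by the Shapley Value

Both procedures start with $E=D$ and delete one problematic fact of $E$ at a time until $E$ is consistent. *Adaptive* cleaning picks a problematic fact that maximizes $\varphi_E$, and *static* cleaning picks one that maximizes $\varphi_D$. The ratios $\mathrm{ad}(\mathcal I,\Delta)$ and $\mathrm{st}(\mathcal I,\Delta)$ are the suprema of the number of deletions divided by $\tau(D)$, over all inconsistent $D$ and all ways of breaking ties.

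In both procedures, a deleted fact has a neighbor whose value is no larger. Static cleaning deletes every fact that has a neighbor of strictly smaller value.

**Definition 3.1.** An FD set has a *weak lhs chain* if every two non-key premises are comparable under inclusion or have the same closure. It has a *closure chain* if the closures of its premises form a chain.

The first condition implies the second. An FD set whose left-hand sides form a chain has a weak lhs chain: its premises are obtained by adding to each left-hand side the closure of the preceding one and discarding the closed sets.

**Example 3.2.** Over $(A,B,C,D)$, the set $\{A\to B,B\to A\}$ has a weak lhs chain. The set $\{A\to B,B\to C\}$ has only a closure chain, and $\{A\to C,B\to C\}$ has neither. ◇

### 3.1. Preliminary analysis

For the upper bounds we fix a cardinality repair $D^*$ of $D$ and write $\tau=\tau(D)$. Let $K$ be the closure of a premise. A *$K$-class* is a maximal set $T\subseteq D^*$ of facts that agree on $K$. Classes for different $K$ are regarded as distinct. Let $Q(T)$ consist of the facts of $D$ that agree with $T$ on some premise with closure $K$, but not on all of $K$.

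**Observation 3.3.** Every $v\in D^*$ lies in at most $r$ classes, and its neighborhood in $D$ is $\bigcup_{T\ni v}Q(T)$. Moreover, $\sum_T|Q(T)|\le r\tau$.

*Proof.* The first sentence is immediate, and it implies $Q(T)\subseteq D\setminus D^*$. For a fact $c$ and a premise $X$, the facts of $D^*$ that agree with $c$ on $X$ lie in one $X^+$-class. So $c$ belongs to at most $r$ sets $Q(T)$. ∎

**Observation 3.4.** For $f\notin S$, the difference $\mathrm{mc}(S+f)-\mathrm{mc}(S)$ is the number of repairs of $S\setminus N(f)$ that are not repairs of $S$. Hence $\mathrm{mc}(S)\le \mathrm{mc}(S+f)\le2\,\mathrm{mc}(S)$.

*Proof.* The repairs of $S+f$ that contain $f$ correspond to the repairs of $S\setminus N(f)$. Those without $f$ are the repairs of $S$ that meet $N(f)$. Each remaining repair of $S$ is also a repair of $S\setminus N(f)$. ∎

### 3.2. Two constructions

**Lemma 3.5 (Grids).** Let $X,Y$ be non-key premises with $Y\not\subseteq X^+$. For all $a,b,s,t\ge1$ there is a database consisting of $ab$ *cells*, arranged in $a$ rows and $b$ columns, and of *guards*, with exactly the following conflicts.

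- Each column has $t$ guards, which conflict with its cells.
- If $X\not\subseteq Y^+$, each row has $s$ guards, which conflict with its cells. Otherwise there are $s$ row guards in total, which conflict with all cells.
- If $X\subset Y$, the row guards also conflict with the column guards.

*Proof.* Let $K=X^+$ and $L=Y^+$. For an attribute $A$, a row $x$ and a column $y$, put $x_A=*$ if $A\in L$ and $x_A=x$ otherwise. Put $y_A=*$ if $A\in K$ and $y_A=y$ otherwise.

Cell $(x,y)$ has the value $(x_A,y_A)$ in $A$. A guard of row $x$ has $(x_A,*)$ on $X$, has $(x_A,\mathsf{row})$ on $K\setminus X$, and has fresh values elsewhere. A guard of column $y$ has $(*,y_A)$ on $Y$, has $(\mathsf{col},y_A)$ on $L\setminus Y$, and has fresh values elsewhere.

Two cells, or two guards of the same kind, agree on $K$, $L$ or $K\cap L$. These are closed proper subsets of $U$. A row guard agrees with the cells of its row on $X$, and with the other cells on $X\cap L$. For a column guard the corresponding sets are $Y$ and $Y\cap K$. Guards of different kinds agree on $X\cap Y$.

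A premise is closed under every FD of the cover except its own. Being closed under an FD is preserved by intersection, and a proper subset of a premise is trivially closed under that premise's FD. Thus $Y\cap K$ is closed, $X\cap L$ is closed unless $X\subseteq L$, and $X\cap Y$ is closed unless $X\subset Y$. When $X\subseteq L$, we keep the row guards of the first row only. ∎

If all facts of an inconsistent database $G$ agree on $\emptyset^+$, we can form any number of mutually nonconflicting *copies* of $G$ by renaming the values outside $\emptyset^+$. This applies to grids with incomparable $X$ and $Y$, whose facts all agree on the closed set $X\cap Y$.

**Lemma 3.6 (Copies).** For every such $G$ there is a number $M_0$ with the following property. Let $E$ be a union of subsets $E^j$ of distinct copies of $G$, at least $M_0$ of them inconsistent, and let $f,g\in E$.

1. Under $\mathcal I_{\mathsf d}$, if $\deg f>\deg g$ then $\varphi_E(f)>\varphi_E(g)$.
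2. Under $\mathcal I_{\mathsf{MC}}$, if $\mathrm{mc}(E-f)<\mathrm{mc}(E)=\mathrm{mc}(E-g)$ then $\varphi_E(f)>\varphi_E(g)$.

*Proof.* Let $F_j(p)$ be $\Pr[E^j_p\text{ is consistent}]$ in part 1, and $\mathbb E[\mathrm{mc}(E^j_p)]$ in part 2. For $f\in E^j$, the integrand of (1) is $\gamma_f\prod_{i\ne j}F_i$, where $\gamma_f$ is the integrand for $f$ within $E^j$. Hence $\varphi_E(f)-\varphi_E(g)=\int_0^1RF$. Here $F$ is the product of the $F_i$ over the copies containing neither fact, and $R$ belongs to a finite family of polynomials determined by $G$.

In part 1 we have $R(p)=(\deg f-\deg g)p+O(p^2)$, so $R>0$ on an interval $(0,\delta]$. Each $F_i$ equals 1 if $E^i$ is consistent, and is strictly decreasing otherwise. Therefore
$$\int_0^1RF\ge F(\delta/2)\int_0^{\delta/2}R-F(\delta)\max|R|.$$
As the $F_i$ also come from a finite family, $F(\delta)/F(\delta/2)$ tends to zero uniformly as $M_0$ grows.

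In part 2 we have $R(1)>0$, and each $F_i$ equals 1 or is strictly increasing. The same argument applies at $p=1$. ∎

## 4. Measure $\mathcal I_{\mathsf R}$: A Guarantee for All FD Sets

The value $\mathcal I_{\mathsf R}(E)$ is the minimum of $\sum_fx_f$ over $x\in\{0,1\}^E$, subject to $x_f+x_g\ge1$ for every conflict. Allowing $x\in[0,1]^E$ gives the polynomial-time measure $\mathcal I^{\mathrm{lin}}_{\mathsf R}\le\mathcal I_{\mathsf R}$ of [LKT+21]. In this section, $\mathcal I$ is either of the two.

**Theorem 4.1.** For every FD set, both adaptive and static cleaning under $\mathcal I$ delete at most $\frac83\mathcal I(D)$ facts.

The reason is that no conflict can escape blame.

**Lemma 4.2.** If $f,g\in E$ conflict, then $\varphi_E(f)+\varphi_E(g)\ge3/4$.

*Proof.* Condition on $S=E_p-f-g$ and let $S'=S+f+g$. The two integrands in (1) add up to $(1-p)\alpha+p\beta$, where
$$\alpha=\mathcal I(S+f)+\mathcal I(S+g)-2\mathcal I(S)\ge0,\qquad \beta=2\mathcal I(S')-\mathcal I(S+f)-\mathcal I(S+g).$$
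Let $x$ be optimal for $S'$. Its restrictions are feasible for the subsets of $S'$. So $\beta\ge x_f+x_g\ge1$ and $\alpha+\beta\ge2(x_f+x_g)\ge2$.

For $p\le\frac12$, the sum is at least $p(\alpha+\beta)\ge2p$. For $p\ge\frac12$, it equals $(1-p)(\alpha+\beta)+(2p-1)\beta\ge1$. Finally, $\int_0^1\min(2p,1)\,dp=3/4$. ∎

*Proof of Theorem 4.1.* By the lemma, every deleted fact has value at least $3/8$. It suffices to show that these values sum to at most $\mathcal I(D)$. This is clear for static cleaning. For adaptive cleaning they sum to $\Psi(D)$, by (2). Restricting an optimal $x$ to $D_p$ gives $\mathbb E[\mathcal I(D_p)]\le p\,\mathcal I(D)$, so $\Psi(D)\le\mathcal I(D)$. ∎

**Approximation.** If the values are known only within an additive error $\epsilon<3/16$, the same proof applies with $3/8-2\epsilon$ in place of $3/8$. The marginal contributions to $\mathcal I^{\mathrm{lin}}_{\mathsf R}$ lie in $[0,1]$ and are computable in polynomial time, so sampling provides such estimates. For every $\epsilon'>0$, cleaning by this measure therefore attains ratio $8/3+\epsilon'$ with high probability in polynomial time.

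## 5. Measures $\mathcal I_{\mathsf{MI}}$ and $\mathcal I_{\mathsf d}$: Adaptive Cleaning

**Theorem 5.1.** Let $\mathcal I$ be $\mathcal I_{\mathsf{MI}}$ or $\mathcal I_{\mathsf d}$. The supremum of $\mathrm{ad}(\mathcal I,\Delta)$ over all schemas and all sets $\Delta$ of at most $r$ FDs is finite for every $r$. As $r\to\infty$, it equals $(1+o(1))\,r\ln r$.

Under $\mathcal I_{\mathsf{MI}}$ we have $\varphi_E(f)=\deg f/2$ [HK10], so adaptive cleaning deletes a fact of maximum degree.

### 5.1. Lower bound

We superimpose $r$ scaled versions of the classical harmonic example for the greedy rule [Joh74]. Let $r\ge2$ and $\Delta=\{A_j\to B_j: j\in\mathbb Z_r\}$, over a schema with an extra identifier attribute. Any union of $r$ families of vertex-disjoint bicliques is a conflict graph of $\Delta$. Indeed, let $A_j$ name the biclique of family $j$ that contains the vertex, using a fresh value if there is none, and let $B_j$ name its side.

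Put $m_s=r!\,r^s$, and take disjoint sets $C_i$ of size $m_r$ for $i\in\mathbb Z_r$. For each $s=1,\dots,r$, split every $C_i$ into blocks of size $m_s$. Group these blocks into *units*, each having one block from every $C_i$. For every unit, every $j\in\{2,\dots,r\}$ and every $i\in\mathbb Z_r$, add $m_s/j$ new vertices of *type* $(s,j)$. Join them to the unit's blocks in $C_i,\dots,C_{i+j-1}$.

A block of size $m_s$ in $C_i$ forms a biclique with the vertices just joined to it. We assign this biclique to family $i+s \bmod r$, so the bicliques within a family are disjoint.

A vertex of type $(s,j)$ has degree $jm_s$, and a vertex of $C=\bigcup_iC_i$ has $m_s$ neighbors of this type. Suppose that $C$ is intact and $(s,j)$ is the lexicographically largest remaining type. Then the degrees in $C$ are at most
$$(j-1)m_s+(r-1)\sum_{s'<s}m_{s'}<jm_s.$$
So deletion by maximum degree removes every new vertex. There are $r(H_r-1)|C|$ of them, where $H_r$ is the harmonic number, while $\tau\le|C|$.

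For $\mathcal I_{\mathsf d}$, take $M$ copies. By Lemma 3.6, at least $M-M_0$ of them are cleaned entirely by maximum degree. Letting $M\to\infty$, both ratios are at least $r(H_r-1)$.

### 5.2. Upper bound

Call a deletion *$\eta$-greedy* if the degree of the deleted fact is positive and at least $1-\eta$ times the current maximum. The next proof is a truncated version of the charging argument for set cover [Chv79].

**Lemma 5.2.** Let $0\le\eta<1$ and $0<\lambda<1/r$. In any sequence of deletions from $D$, the number of $\eta$-greedy ones is at most
$$\tau+\frac{r\tau\ln(1/\lambda)}{(1-\eta)(1-r\lambda)}.$$

*Proof.* At most $\tau$ deleted facts lie outside $D^*$. Put $q_T=|Q(T)|/(1-\eta)$, and consider an $\eta$-greedy deletion of $v\in D^*$ from $E$. If $v\in T$ and $Q(T)\cap E\neq\emptyset$, then the maximum degree is at least $|T\cap E|$. Hence every class $T\ni v$ satisfies
$$\frac{|Q(T)\cap E|}{\deg v}\le\min\Big(1,\frac{q_T}{|T\cap E|}\Big).$$
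By Observation 3.3, there are at most $r$ such classes, and the left-hand sides sum to at least 1. Charge each of these classes the amount by which its right-hand side exceeds $\lambda$, if it does. The deletion generates a total charge of at least $1-r\lambda$.

Over the deletions from a fixed class $T$, the number $|T\cap E|$ takes each positive value at most once. So $T$ is charged at most
$$\int_0^{q_T/\lambda}\big(\min(1,q_T/x)-\lambda\big)\,dx=q_T\ln(1/\lambda).$$
Summing over $T$ with Observation 3.3 gives the bound. ∎

The drastic value can be far from proportional to the degree. We show that this affects only $O(\tau)$ steps.

**Lemma 5.3.** Let $0<\eta<1$. In adaptive cleaning under $\mathcal I_{\mathsf d}$, all but at most $800\tau/\eta^2$ deletions are $\eta$-greedy.

*Proof.* Put $\epsilon=(\eta/12)^2$. Let the facts of the current database $E$ arrive at independent uniform times in $[0,1]$, and let $\Theta$ be the time of the first conflict. Write
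$$Z(p)=\Pr[\Theta>p]=\Pr[E_p\text{ is consistent}],\qquad\theta=\mathbb E[\Theta]=\int_0^1Z.$$
Call the deletion of $x$ from $E$ *heavy* if $\varphi_E(x)\ge\epsilon\theta$.

*There are few heavy deletions.* By Jensen's inequality, $\Psi(E)=\mathbb E[\ln(1/\Theta)]\ge\ln(1/\theta)$. By (2), a heavy deletion decreases $e^{\Psi}$ by
$$e^{\Psi(E)}\big(1-e^{-\varphi_E(x)}\big)\ge\frac{\varphi_E(x)}{2\theta}\ge\frac\epsilon2,$$
and no deletion increases it. Every inconsistent subset meets $D\setminus D^*$, so $\Psi(D)\le\int_0^1(1-(1-p)^\tau)\,dp/p=H_\tau\le1+\ln\tau$. Hence there are at most $2e\tau/\epsilon\le800\tau/\eta^2$ heavy deletions.

*The other deletions are $\eta$-greedy.* At such a step, every value is below $\epsilon\theta$. Let $z_f(p)$ and $y_f(p)$ be the probabilities that $E_p-f$ and $E_p+f$, respectively, are consistent. Set both to zero for $p>1$. Then $y_f\le Z\le z_f$ and $\int(z_f-y_f)=\varphi_E(f)$, so $\int z_f\le(1+\epsilon)\theta$.

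The union of independent samples with rates $p$ and $p'$ has rate at most $p+p'$. Hence $z_f(p+p')\le z_f(p)z_f(p')$. The standard moment bound for such functions [BP75] follows:
$$\int p^2z_f=2\iiint_{[0,\infty)^3} z_f(p_1+p_2+p_3)\le2(1+\epsilon)^3\theta^3\le4\theta^3.$$
Let $\mu=\int pZ=\mathbb E[\Theta^2]/2\ge\theta^2/2$. By the Cauchy–Schwarz inequality,
$$\int p\,(z_f-y_f)\le\sqrt{\epsilon\theta\cdot4\theta^3}\le\eta\mu/3.\tag{3}$$

A union bound over the neighbors of $x$, followed by (3), gives
$$\varphi_E(x)\le\deg x\int pz_x\le(1+\eta/3)\,\mu\deg x.$$

Now let $w$ have maximum degree. For $u\in N(w)$, put $S=E_p-u-w$, and consider the event that $u\in E_p$ and both $S+u$ and $S+w$ are consistent. In this event $w$ contributes 1, and $u$ is its only neighbor in $E_p$. So the events for different $u$ are disjoint.

With probability at least $y_u+y_w-Z$, both $E_p+u$ and $E_p+w$ are consistent. This implies the condition on $S$, and $S$ is independent of whether $u\in E_p$. Each event therefore has probability at least $p(y_u+y_w-Z)$. By (3),
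$$\varphi_E(w)\ge(1-2\eta/3)\,\mu\deg w.$$
Since $\varphi_E(x)\ge\varphi_E(w)$, we get $\deg x\ge(1-\eta)\deg w$. ∎

Taking $\eta=1/2$ and $\lambda=1/(2r)$ in the two lemmas bounds both ratios for every $r$. For large $r$, the choice $\eta=r^{-1/2}$ and $\lambda=1/(r\ln r)$ gives $(1+o(1))\,r\ln r$. This proves Theorem 5.1.

## 6. Measure $\mathcal I_{\mathsf P}$ and Static Cleaning: Weak Lhs Chains

### 6.1. Dichotomy

**Theorem 6.1.** If $\Delta$ has a weak lhs chain, then both ratios are at most $2r+1$ for each of $\mathcal I_{\mathsf P}$, $\mathcal I_{\mathsf{MI}}$ and $\mathcal I_{\mathsf d}$. Otherwise, the static ratio is infinite for all three measures, and so is $\mathrm{ad}(\mathcal I_{\mathsf P},\Delta)$.

For $\mathcal I_{\mathsf P}$, the integrand of (1) is $1-(1-p)^{\deg f}+\sum_{g\in N(f)}p(1-p)^{\deg g-1}$. With $h(d)=1/(d(d+1))$, this gives
$$\varphi_E(f)=1-\frac1{\deg f+1}+\sum_{g\in N(f)}h(\deg g).\tag{4}$$
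Apart from the constant 1, this is the change in the Caro–Wei bound when $f$ is removed, a quantity familiar from greedy algorithms for independent sets [STY03].

### 6.2. Unbounded side

If $\Delta$ has no weak lhs chain, it has incomparable non-key premises $X,Y$ with $Y\not\subseteq X^+$. Take the grid with $a\ge2$, $s=4a^4$, $b=as$ and $t=1$. Deleting the guards shows that $\tau\le2b$.

While no guard has been deleted, every cell has degree $s+1$ and every column guard has degree at most $a$. By (4), a cell has value at least $1-1/s+h(a)>1+1/(4a^2)$. A guard has value at most $1+ab\,h(s+1)\le1+1/(4a^2)$. So both procedures under $\mathcal I_{\mathsf P}$ delete all $ab$ cells, and the ratio is at least $a/2$.

Each cell has a larger degree than its column guard. Hence static cleaning under $\mathcal I_{\mathsf{MI}}$ also deletes all cells. By Lemma 3.6, the same holds under $\mathcal I_{\mathsf d}$ on $M_0$ copies of the grid.

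### 6.3. Bounded side

Assume that $\Delta$ has a weak lhs chain. The closures of the non-key premises form a chain $K_1\subsetneq\dots\subsetneq K_\ell$. Since the cover is canonical, a premise with closure $K_i$ contains $K_j$ for all $j<i$.

Call $v\in D^*$ *plain* if no other fact of $D$ agrees with it on a key premise. Fix $E\subseteq D$ and a $K_i$-class $T$. Let $T'$ be the set of plain facts in $T\cap E$, and let $Q'=Q(T)\cap E$. Within $E$,
$$T'\subseteq N(u)\quad\text{and}\quad N(w)\subseteq N(u)\cup Q'\qquad\text{for all }u\in Q',\ w\in T'.\tag{5}$$
For the second inclusion, let $g$ and $w$ violate an FD $X\to K_j$ of the cover. If $j=i$, then $g\in Q'$. If $j>i$, then $g$ agrees with $w$ on $K_i$ and so conflicts with $u$. If $j<i$, then $u$ agrees with $w$ on $K_j$ and so conflicts with $g$.

**Lemma 6.2.** If $|T'|>2|Q'|$, then $\varphi_E(u)>\varphi_E(v)$ for all $u\in Q'$ and $v\in T'$, under each of the three measures.

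*Proof.* Let $t=|T'|$, $q=|Q'|$ and $d=\deg v-q+t$. By (5), every fact of $Q'$ has degree at least $d>\deg v$. This settles $\mathcal I_{\mathsf{MI}}$.

For $\mathcal I_{\mathsf P}$, (4) and (5) give
$$\varphi_E(u)-\varphi_E(v)\ge\frac1{\deg v+1}-\frac1{d+1}-q\,h(d)\ge(t-2q)\,h(d)>0.$$

For $\mathcal I_{\mathsf d}$, (1) gives $\varphi_E(u)-\varphi_E(v)=\int_0^1\mathbb E[\mathcal I_{\mathsf d}(S+u)-\mathcal I_{\mathsf d}(S+v)]\,dp$, where $S=E_p-u-v$. Fix an injection $\iota:Q'-u\to T'-v$. Suppose that $S$ contributes $-1$. Then $S$ is consistent and avoids $N(u)\supseteq T'$, and by (5) it meets $Q'$. Again by (5), the set $(S\setminus Q')\cup\iota(S\cap Q')$ contributes $+1$.

This map on sets is injective and preserves size. For $w\in T'-v$ outside the range of $\iota$, the set $\{w\}$ contributes $+1$ and is not an image. So the difference is positive. ∎

Suppose that a plain fact $v$ is deleted, with values computed in $E$ (so $E=D$ in static cleaning). Some neighbor of $v$ has no larger value. By the lemma, $v$ lies in a class $T$ with $|T'|\le2|Q(T)|$. Since $T'$ never grows, each $T$ accounts for at most $2|Q(T)|$ such deletions.

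A fact of $D^*$ that is not plain is, on its own, a $U$-class $T$ with $Q(T)\ne\emptyset$. Altogether, at most $\tau+2\sum_T|Q(T)|\le(2r+1)\tau$ facts are deleted. This proves Theorem 6.1.

## 7. Measure $\mathcal I_{\mathsf{MC}}$: Closure Chains

### 7.1. Dichotomy

**Theorem 7.1.** If $\Delta$ has a closure chain, then $\mathrm{ad}(\mathcal I_{\mathsf{MC}},\Delta)\le3500r^4+1$. Otherwise, $\mathrm{ad}(\mathcal I_{\mathsf{MC}},\Delta)$ is infinite.

### 7.2. Unbounded side

Let $X,Y$ be premises with incomparable closures. They are then incomparable and are not keys. Take $M$ copies of the grid with $a=b$ and $s=t=2$, so that $\tau\le4aM$.

Suppose that only cells have been deleted so far. Every guard has a twin with the same neighbors, so removing a guard does not change the number of repairs. Removing a cell $v$ decreases this number, by Observation 3.4 applied to the copy of $v$. Indeed, the guards outside $N(v)$ form a repair of the facts outside $N[v]$, and the guards in $N(v)$ can be added to them.

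By Lemma 3.6, only cells are deleted while $M_0$ copies remain inconsistent. At least $(M-M_0)a^2$ facts are thus deleted. Letting $M\to\infty$ shows that the ratio is at least $a/4$.

### 7.3. Bounded side

We identify a subset of $D^*$ that misses only $O(r^4\tau)$ facts and is never touched.

Let $K_1\subsetneq\dots\subsetneq K_\ell$ be the closures of all premises, keys included. For $v\in D^*$, let $T_i(v)$ be its $K_i$-class, so that $T_1(v)\supseteq\dots\supseteq T_\ell(v)$. The *rank* $\mathrm{rk}(T)$ is the least integer $k\ge0$ with $|Q(T)|<2^k$. For a $K_i$-class $T$ of positive rank and $0\le k\le\mathrm{rk}(T)$, define
$$B(T,k)=\{v\in T:\ \mathrm{rk}(T_j(v))\le k\text{ for all }j>i\}.$$

Put $\kappa=500\ell^3$ and start with $D^\circ=D^*$. As long as some set $B(T,k)\cap D^\circ$ is nonempty and has at most $\kappa2^{(k+\mathrm{rk}(T))/2}$ elements, remove it from $D^\circ$. Each pair $(T,k)$ is used at most once, and $2^{\mathrm{rk}(T)}\le2|Q(T)|$. Summing a geometric series gives
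$$|D^*\setminus D^\circ|\le7\kappa\sum_T|Q(T)|\le3500r^4\tau.$$
The next lemma implies, by induction, that no fact of $D^\circ$ is ever deleted. It therefore completes the proof of Theorem 7.1.

**Lemma 7.2.** Let $E$ be inconsistent with $D^\circ\subseteq E\subseteq D$, and let $\Phi>0$ be the maximum of $\varphi_E$. Then $\varphi_E(v)<\Phi$ for every $v\in D^\circ$.

*Proof.* We may assume that $v$ is problematic. All neighborhoods are taken in $E$.

**Step 1: facts that resemble $v$.** Let $m=\max_i\mathrm{rk}(T_i(v))\ge1$. For $0\le k<m$, let $i(k)$ be the largest $i$ with $\mathrm{rk}(T_i(v))>k$, and put $i(m)=0$. Define
$$B_k=D^\circ\cap B(T_{i(k)}(v),k)\ \ (k<m),\qquad W_k=E\cap\bigcup_{j\le i(k)}Q(T_j(v)),\qquad z_k=\ell2^k.$$
Then $v\in B_0\subseteq\dots\subseteq B_{m-1}$ and $N(v)=W_0\supseteq\dots\supseteq W_m=\emptyset$. Every $b\in B_k$ satisfies $W_k\subseteq N(b)$ and $|N(b)\setminus W_k|\le z_k$. Also, $N(b)=N(v)$ for $b\in B_0$, and $|N(v)|\le z_m$.

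Since $B_k$ is nonempty, it has more than $\kappa2^{(k+\rho)/2}$ elements, where $\rho=\mathrm{rk}(T_{i(k)}(v))>k$. There are at most $\ell$ values of $i(k)$, and $\sum_{k<\rho}2^{(k-\rho)/2}<2.5$. Hence
$$\sigma:=\sum_{k<m}\frac{z_{k+1}}{|B_k|}\le\frac{5\ell^2}{\kappa}=\frac1{100\ell}.\tag{6}$$

For fixed $k<m$, write $d_c=|N(c)\cap B_k|$. We claim that
$$\sum_{c\in E\setminus W_k,\ d_c>0}\frac{d_c}{\min(d_c,z_k)}=\sum_{b\in B_k}\ \sum_{c\in N(b)\setminus W_k}\frac1{\min(d_c,z_k)}\le\ell|B_k|.\tag{7}$$
Each $c$ in the inner sum lies in $Q(T_j(b))$ for some $j>i(k)$. It suffices to show that $z_k$ and $d_c$ are both at least $|Q(T_j(b))|$. This is clear for $z_k$.

For $d_c$, let $T$ have the largest rank among $T_j(b),\dots,T_\ell(b)$, so that $1\le\mathrm{rk}(T)\le k$. The set $D^\circ\cap B(T,\mathrm{rk}(T))$ contains $b$, and hence has more than $2^{\mathrm{rk}(T)}>|Q(T_j(b))|$ elements. It is contained in both $B_k$ and $N(c)$. This proves (7).

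**Step 2: witnesses.** A *witness* of a fact $f$ is a pair $(S,J)$, where $S\subseteq E-f$ and $J$ is a repair of $S\setminus N(f)$ but not of $S$. Its *weight* is the coefficient of $S$ in (1), which depends only on $|S|$. By Observation 3.4, $\varphi_E(f)$ is the total weight of the witnesses of $f$. Call a fact *dominated* if it has a neighbor in $J$.

In a witness of $v$, some $u\in S\cap N(v)$ is undominated. Take the largest $k$ for which $W_k$ contains such a $u$. As $B_k\subseteq N(u)$, we have $J\cap B_k=\emptyset$. By the maximality of $J$, the undominated facts of $B_k$ lie outside $S$.

All of $B_0$ is undominated. If more than half of $B_k$ is dominated, replace $k$ by the least index with this property. It follows that every witness of $v$ has one of the following types.

- **(I, $k$), for $0\le k<m$.** Some $u\in S\cap W_k$ is undominated, all of $S\cap W_{k+1}$ is dominated, and at least half of $B_k$ is undominated.
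- **(II, $k$), for $1\le k<m$.** We have $J\cap B_k=\emptyset$, at least half of $B_{k-1}$ is undominated, and more than half of $B_k$ is dominated.

**Step 3: type (I, $k$) has total weight at most $2\Phi z_{k+1}/|B_k|$.** Let $Y=N(v)\setminus W_{k+1}$ and $q=|Y|\le z_{k+1}$. Fix $u\in Y\cap W_k$. Among the witnesses of this type, take those in which $u$ belongs to $S$ and is undominated, and group them by $S_0=S\setminus Y$ and $J$.

Within a group, $J$ is a repair of $S_0$ that avoids $N(u)$. Let $F$ be the undominated part of $B_k$. By (6), its size $t$ satisfies $t\ge|B_k|/2\ge2q$. For every nonempty $F'\subseteq F$, the pair $(S_0\cup F',J)$ is a witness of $u$. This pair determines $F'$, as the set of its undominated facts outside $J$, and so it determines the group.

For each $j\ge1$, the group has at most $\binom{q-1}{j-1}$ witnesses with $|S|=|S_0|+j$. It yields $\binom tj$ witnesses of $u$ of the same weight. For $j\le q$,
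$$\binom{q-1}{j-1}\Big/\binom tj\le\frac jt\Big(\frac qt\Big)^{j-1}\le\frac1t.$$
So the witnesses taken for $u$ weigh at most $2\varphi_E(u)/|B_k|$. Summing over $u$ gives the bound.

**Step 4: type (II, $k$) has total weight at most $4000\,\ell\,\Phi\,(z_k/|B_{k-1}|)^2$.** Put $z=z_k$ and $n=\lceil|B_{k-1}|/2\rceil$. By (6), $n\ge50z$. Let $\omega_c$ be the weight of the witnesses of this type with $c\in J$. Each witness of this type has $\sum_{c\in J}d_c\ge|B_k|/2$, so their total weight is at most
$$\frac2{|B_k|}\sum_cd_c\,\omega_c.\tag{8}$$
Fix $c$ with $d_c\omega_c>0$. Then $c\notin N(v)\cup D^*$, and $c$ has at least $n$ non-neighbors in $B_k$. We compare $\omega_c$ with $\varphi_E(c)$ through the nondecreasing function
$$\Gamma(p)=\mathbb E\big[\mathrm{mc}\big(E_p\setminus(N[c]\cup W_k)\big)\big].$$

*An upper bound on $\omega_c$.* The weight of $(S,J)$ is $\int_0^1\Pr[E_p=S]\,dp/(1-p)$. For a witness counted in $\omega_c$, let $F$ be the undominated part of $B_{k-1}$, so $|F|\ge n$ and $F\cap S=\emptyset$. For every $F'\subseteq F$, the set $J'=(J-c)\cup F'$ is a repair of $(S\cup F')\setminus(N[c]\cup N(v))$.

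The pair $(S\cup F',J')$ determines $F'=J'\cap B_{k-1}$, and hence the witness. Moreover, $c\in S$ and
$$\sum_{F'\subseteq F}\Pr[E_p=S\cup F']=(1-p)^{-|F|}\Pr[E_p=S].$$
Summing over the witnesses, and using $W_k\subseteq N(v)$ and the monotonicity of $\mathrm{mc}$, we get
$$\omega_c\le\int_0^1p(1-p)^{n-1}\,\Gamma(p)\,dp.\tag{9}$$

*A lower bound on $\varphi_E(c)$.* Choose $P\subseteq B_k\setminus N(c)$ of size $z$, and $P'\subseteq B_k\cap N(c)$ of size $\min(d_c,z)$. For $b\in P$ and $b'\in P'$, let
$$V=\big(P\cup P'\cup N(b)\cup N(b')\big)\setminus(W_k+c),$$
so that $|V|\le4z$. Consider the event $E_p\cap V=\{b,b'\}$. These events are disjoint for different pairs $(b,b')$, and each has probability at least $p^2(1-p)^{4z}$.

In such an event, every repair $J$ of $E_p\setminus(N[c]\cup W_k)$ contains $b$, which has no neighbor there. Hence $J$ dominates $W_k$ and is a repair of $E_p\setminus N[c]$. Since $b'$ can be added to $J$, the pair $(E_p-c,J)$ is a witness of $c$.

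Observation 3.4 gives $\mathrm{mc}(S\setminus V)\le\mathrm{mc}(S)\le2^{|S\cap V|}\mathrm{mc}(S\setminus V)$ for every $S$. As $E_p\cap V$ and $E_p\setminus V$ are independent, the expected number of these repairs $J$, conditioned on the event, is at least $(1+p)^{-4z}\Gamma(p)\ge(1-p)^{4z}\Gamma(p)$. Thus
$$\Phi\ge\varphi_E(c)\ge z\min(d_c,z)\int_0^1p^2(1-p)^{8z}\,\Gamma(p)\,dp.\tag{10}$$

*Comparison.* Let $g_1=p(1-p)^{n-1}$ and $g_2=p^2(1-p)^{8z}$. Both $g_2/g_1$ and $\Gamma$ are nondecreasing. Chebyshev's integral inequality therefore gives
$$\frac{\int g_1\Gamma}{\int g_2\Gamma}\le\frac{\int g_1}{\int g_2}=\frac{(8z+1)(8z+2)(8z+3)}{2n(n+1)}\le\frac{500z^3}{n^2}.$$
By (9) and (10), $\omega_c\le500z^2\Phi/(n^2\min(d_c,z))$. By (7), the quantity (8) is then at most $1000\,\ell z^2\Phi/n^2$, which gives the claimed bound.

**Step 5: conclusion.** Summing over all types and using (6),
$$\varphi_E(v)\le(2\sigma+4000\,\ell\sigma^2)\,\Phi\le0.42\,\Phi<\Phi.\qquad∎$$

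### 7.4. Static cleaning

Without recomputation, even an lhs chain does not suffice.

**Proposition 7.3.** If $\Delta$ has two non-key premises with different closures, then $\mathrm{st}(\mathcal I_{\mathsf{MC}},\Delta)$ is infinite.

*Proof.* If the closures are incomparable, use the database of Section 7.2, where every cell outranks every guard.

Otherwise, name the premises so that $X^+\subsetneq Y^+$, and take the grid with $s=t=1$. It has $n=ab+b+1$ facts and $\tau\le b+1$. By Observation 3.4, the single row guard has value at most 1.

For a cell $v$, let $S$ consist of all facts except the cells of its column. The set $S\setminus N(v)$ has $2^{b-1}$ repairs, and the column guard of $v$ extends each of them. Hence $\varphi_D(v)\ge2^{b-1}/n^a$, which exceeds 1 for fixed $a$ and large $b$. All $ab$ cells are then deleted, so the ratio is at least $a/2$. ∎

## 8. Conclusions

We measured Shapley-based responsibility by the amount of data that is lost when one acts on it. For adaptive cleaning of a single relation, we determined the FD sets with a bounded ratio under each of the five measures. For static cleaning we did so under four of them.

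Several questions remain. We have not classified static cleaning under $\mathcal I_{\mathsf{MC}}$ when all non-key premises share one closure. We do not claim that the bounds $8/3$, $2r+1$ and $O(r^4)$ are optimal. It would also be natural to ask the same question for multiple relations, weighted facts, and repairs that update values.

## References

- [AI07] D. Avis and T. Imamura. A list heuristic for vertex cover. *Oper. Res. Lett.* 35(2), 2007.
- [BE81] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2(2), 1981.
- [BP75] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.
- [Chv79] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4(3), 1979.
- [Day92] A. Day. The lattice theory of functional dependencies and normal decompositions. *Int. J. Algebra Comput.* 2(4), 1992.
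- [GD86] J.-L. Guigues and V. Duquenne. Familles minimales d'implications informatives résultant d'un tableau de données binaires. *Math. Sci. Hum.* 95, 1986.
- [GH11] J. Grant and A. Hunter. Measuring consistency gain and information loss in stepwise inconsistency resolution. *ECSQARU*, 2011.
- [HK10] A. Hunter and S. Konieczny. On the measure of conflicts: Shapley inconsistency values. *Artif. Intell.* 174(14), 2010.
- [HM89] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica* 57(3), 1989.
- [Joh74] D. S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.* 9(3), 1974.
- [LK22] E. Livshits and B. Kimelfeld. The Shapley value of inconsistency measures for functional dependencies. *Log. Methods Comput. Sci.* 18(2), 2022. arXiv:2009.13819.
- [LKR20] E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45(1), 2020.
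- [LKT+21] E. Livshits, R. Kochirgan, S. Tsur, I. F. Ilyas, B. Kimelfeld and S. Roy. Properties of inconsistency measures for databases. *SIGMOD*, 2021.
- [MCL+20] D. Miao, Z. Cai, J. Li, X. Gao and X. Liu. The computation of optimal subset repairs. *Proc. VLDB Endow.* 13, 2020.
- [Owe72] G. Owen. Multilinear extensions of games. *Management Sci.* 18(5), 1972.
- [RT21] J. S. Ribeiro and M. Thimm. Consolidation via tacit culpability measures: between explicit and implicit degrees of culpability. *KR*, 2021.
- [Sha53] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.
- [STY03] S. Sakai, M. Togasaki and K. Yamazaki. A note on greedy algorithms for the maximum weighted independent set problem. *Discrete Appl. Math.* 126, 2003.
- [YVCB18] B. Yun, S. Vesic, M. Croitoru and P. Bisquert. Inconsistency measures for repair semantics in OBDA. *IJCAI*, 2018.
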